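# A Short Proof and a Correction of the Error Bound for the Large Margin Distribution Machine

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Large margin Distribution Machine (LDM) of Zhang and Zhou adds the margin mean and variance to the objective of the support vector machine (SVM). Its main theorem bounds the expected error in terms of the dual solution, through a leave-one-out count. In this paper, we prove the bound on that count, for all parameters and with the same constants, by a single chain of inequalities. The count, however, keeps the omitted example inside the mean and the variance. We show that, as a statement about test error, the theorem is false for every parameter setting other than the SVM. The same short argument gives a valid test error bound for all parameters, with one explicit additional term.

## 1. Introduction

Leave-one-out analysis is a classical way to study the generalization of SVM [2]. One bounds the number of examples that are misclassified when each is withheld in turn, and then takes expectations [5]. Zhang and Zhou applied this method to LDM and obtained the main theoretical result of their paper [10, Theorem 3],

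$$
E[R(\alpha)]\le \frac{E\big[h\sum_{i\in I_1}\alpha_i+|I_2|\big]}{m}. \tag{1}
$$

Here $R(\alpha)$ is the probability of error, and the remaining notation is recalled in Section 2.

Their argument has two parts. The first bounds the number of errors made when one dual variable at a time is forced to zero. The second identifies the expected fraction of such errors with the expected test error. This identification is valid for SVM. In LDM, however, an example with a zero dual variable still influences the classifier through the margin mean and variance.

In this paper, we establish three results.

- **Theorem 1** gives a short proof of the first part at full strength. It yields (1) when the left side is read as the leave-one-out quantity used in the proof in [10].
- **Theorem 2** extends the argument to the actual test error. Its bound has one extra term, which vanishes for SVM.
- **Theorem 3** shows that (1), read literally as a bound on test error, is false whenever the mean or the variance has positive weight. We therefore do not prove that reading, and no proof of it exists.

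Section 2 fixes the notation, and Section 3 proves the two bounds. Section 4 gives the counterexample. Section 5 compares the argument with earlier ones, and Section 6 sums up.

## 2. Preliminaries

Let $(x_1,y_1),\dots,(x_m,y_m)$, with $m\ge2$, be independent draws from a distribution $\mathcal D$ on $\mathbb R^d\times\{\pm1\}$. Put $z_j=y_jx_j$ and $Z=[z_1\ \cdots\ z_m]$. For parameters $\lambda_1,\lambda_2\ge0$ and $C>0$, define

$$
\bar z=\frac1m\sum_j z_j,\qquad u_j=z_j-\bar z,\qquad \Sigma=\frac1m\sum_j u_ju_j^\top,\qquad Q=I+4\lambda_1\Sigma .
$$

LDM returns the minimizer of the strictly convex function

$$
g(w)=\tfrac12w^\top Qw-\lambda_2\bar z^\top w+C\sum_j\max\{0,1-z_j^\top w\}.
$$

With $H=Z^\top Q^{-1}Z$ and $e=(1,\dots,1)^\top$, the dual problem is

$$
\min_{\alpha\in[0,C]^m}\ f(\alpha)=\tfrac12\alpha^\top H\alpha+\Big(\frac{\lambda_2}{m}He-e\Big)^{\!\top}\alpha . \tag{2}
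$$

A dual vector $\alpha$ determines a predictor $w$ by

$$
Qw=\lambda_2\bar z+Z\alpha, \tag{3}
$$

and $\partial f/\partial\alpha_j=z_j^\top w-1$. At a minimizer, no feasible change of one coordinate decreases $f$, so

$$
\alpha_j>0\ \Rightarrow\ z_j^\top w\le1,\qquad\quad \alpha_j<C\ \Rightarrow\ z_j^\top w\ge1. \tag{4}
$$

Together, (3) and (4) give $0\in\partial g(w)$. Thus every minimizer of (2) yields the LDM predictor.

From now on, $\alpha$ is any minimizer of (2) and $w$ is its predictor. Set

$$
I_1=\{i:0<\alpha_i<C\},\quad I_2=\{i:\alpha_i=C\},\quad h=\max_iH_{ii},\quad B=h\sum_{i\in I_1}\alpha_i+|I_2|.
$$

We write $\|v\|_Q^2=v^\top Qv$ and $\|v\|_*^2=v^\top Q^{-1}v$. Then $\|z_j\|_*^2=H_{jj}\le h$, and the Cauchy–Schwarz inequality reads $|u^\top v|\le\|u\|_*\|v\|_Q$. A zero margin counts as an error, so our upper bounds hold under any tie-breaking rule.

## 3. Error Bounds

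This section first separates two meanings of leaving an example out, and then proves a bound for each.

### 3.1 Formulation

Following [10], let $\alpha^i$ minimize (2) under the additional constraint $\alpha^i_i=0$, and let $w^i$ be its predictor under (3). The pair $(\alpha^i,w^i)$ satisfies (4) for all $j\ne i$. The count analyzed in [10] is

$$
\mathcal L=|\{i:z_i^\top w^i\le0\}|.
$$

Alternatively, let $w^{-i}$ be the LDM predictor trained on the other $m-1$ examples, with the same $\lambda_1,\lambda_2,C$. Put

$$
\mathcal L^-=|\{i:z_i^\top w^{-i}\le0\}|.
$$

Let $R_{m-1}$ be the expected test error of LDM trained on $m-1$ examples. Since $w^{-i}$ is independent of $z_i$, each index is counted with probability $R_{m-1}$. This gives the identity of Luntz and Brailovsky [5],

$$
R_{m-1}=E[\mathcal L^-]/m. \tag{5}
$$

The proof in [10] uses $E[\mathcal L]/m$ for the left side of (1). But $w^i$ depends on $z_i$ through $Q$ and $\bar z$, so the reasoning behind (5) does not apply to $\mathcal L$.

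### 3.2 The Short Proof

**Theorem 1.** *For every sample and all $\lambda_1,\lambda_2\ge0$ and $C>0$, we have $\mathcal L\le B$. Consequently,*

$$
\frac{E[\mathcal L]}{m}\le\frac{E\big[h\sum_{i\in I_1}\alpha_i+|I_2|\big]}{m}.
$$

**Proof.** Fix $i$ and put $\Delta=w-w^i$. If $j\neq i$ and $\alpha_j>\alpha^i_j$, then $\alpha_j>0$ and $\alpha^i_j<C$, so (4) gives $z_j^\top w\le1\le z_j^\top w^i$. This and the symmetric statement show that

$$
(\alpha_j-\alpha^i_j)\,z_j^\top\Delta\le0\qquad(j\ne i). \tag{6}
$$

By Cauchy–Schwarz, (3) and (6), in that order,

$$
(z_i^\top\Delta)^2\ \le\ h\,\Delta^\top Q\Delta\ =\ h\sum_j(\alpha_j-\alpha^i_j)\,z_j^\top\Delta\ \le\ h\alpha_i\,z_i^\top\Delta. \tag{7}
$$

An error at $i\notin I_2$ has $z_i^\top w\ge1$ and $z_i^\top w^i\le0$. Hence $z_i^\top\Delta\ge1$, and (7) gives $h\alpha_i\ge1$. So there are at most $h\sum_{i\in I_1}\alpha_i$ errors outside $I_2$. $\square$

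When $\lambda_1=\lambda_2=0$, the problem defining $\alpha^i$ is the dual problem for the remaining examples. Then $w^i=w^{-i}$, and Theorem 1 gives the test error bound $R_{m-1}\le E[B]/m$.

### 3.3 Analysis of the Test Error

For general parameters, retraining also changes $Q$ and $\bar z$. Inequality (6) is unaffected, so it remains only to track these two changes. Let $\sigma\ge0$ be the standard deviation of the training margins, that is, $\sigma^2=\frac1m\sum_j(u_j^\top w)^2$.

**Theorem 2.** *For every sample and all $\lambda_1,\lambda_2\ge0$ and $C>0$,*

$$
\frac{\mathcal L^-}{m}\le\frac Bm+\frac{h(\lambda_2+4\lambda_1+12\lambda_1\sigma)}{m-1}. \tag{8}
$$

*Consequently,*

$$
R_{m-1}\le\frac{E\big[h\sum_{i\in I_1}\alpha_i+|I_2|\big]}{m}+\frac{E\big[h(\lambda_2+4\lambda_1+12\lambda_1\sigma)\big]}{m-1}.
$$

**Proof.** Put $n=m-1$, fix $i$, and let $\Delta=w-w^{-i}$. Primes denote quantities computed without example $i$, and the dual solution $\alpha'$ is extended by $\alpha'_i=0$. Since $\sum_ju_j=0$,

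$$
\bar z'=\bar z-\frac{u_i}{n},\qquad 
\Sigma'=\frac1n\sum_{j\ne i}u_ju_j^\top-\frac{u_iu_i^\top}{n^2}=\frac mn\Big(\Sigma-\frac{u_iu_i^\top}{n}\Big).
$$

Subtracting the two instances of (3) gives $Q'\Delta=Z(\alpha-\alpha')+r_i$, where

$$
r_i=\lambda_2(\bar z-\bar z')+(Q'-Q)w=\frac1n\Big(\lambda_2u_i+4\lambda_1\Sigma w-\frac{4\lambda_1m}{n}(u_i^\top w)u_i\Big).
$$

Put $\rho_i=4\lambda_1\|u_i\|_*^2/n$. From $\Sigma'\succeq\frac nm\Sigma'$ and Cauchy–Schwarz,

$$
Q'\succeq Q-\frac{4\lambda_1}{n}u_iu_i^\top\succeq(1-\rho_i)Q.
$$

The pair $(\alpha',w^{-i})$ satisfies (4) for $j\ne i$, so (6) holds with $\alpha'$ in place of $\alpha^i$. Therefore

$$
(1-\rho_i)\|\Delta\|_Q^2\le\Delta^\top Q'\Delta\le(\alpha_iz_i+r_i)^\top\Delta\le\big(\alpha_i\sqrt h+\|r_i\|_*\big)\|\Delta\|_Q.
$$

An error at $i\notin I_2$ has $1\le z_i^\top\Delta\le\sqrt h\,\|\Delta\|_Q$. Dividing the last display by $\|\Delta\|_Q^2$ then gives $1\le h\alpha_i+\rho_i+\sqrt h\,\|r_i\|_*$. All three terms are nonnegative for every $i$, so

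$$
\mathcal L^-\le B+\sum_i\big(\rho_i+\sqrt h\,\|r_i\|_*\big). \tag{9}
$$

To bound the sum, note that $\frac1m\sum_j\|u_j\|_*^2=\frac1m\sum_j\|z_j\|_*^2-\|\bar z\|_*^2\le h$. The triangle and Cauchy–Schwarz inequalities give

$$
\frac1m\sum_j\|u_j\|_*\le\sqrt h,\qquad 
\|\Sigma w\|_*\le\frac1m\sum_j|u_j^\top w|\,\|u_j\|_*\le\sigma\sqrt h.
$$

Using these estimates and $m/n\le2$, we obtain

$$
\frac1m\sum_i\rho_i\le\frac{4\lambda_1h}{n},\qquad
\frac{\sqrt h}{m}\sum_i\|r_i\|_*\le\frac{h(\lambda_2+4\lambda_1\sigma+8\lambda_1\sigma)}{n}.
$$

Substitution in (9) proves (8), and (5) gives the bound on $R_{m-1}$. $\square$

Both proofs hold verbatim in a Hilbert feature space, where $Q$ is the identity plus a positive semidefinite operator of finite rank. They therefore cover kernel LDM as well.

## 4. A Counterexample

This section shows that the extra term in Theorem 2 cannot be dropped, and then examines its size.

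### 4.1 Failure of the Uncorrected Bound

**Theorem 3.** *Let $m\ge3$, $C>0$ and $\varepsilon>0$, and let $\lambda_1,\lambda_2\ge0$ be not both zero. There is a finitely supported distribution on which every classifier has test error $1/2$, while $E[B]/m\le1/m+\varepsilon$.*

Taking $\varepsilon<1/6$ contradicts (1), whether the classifier on its left side is trained on $m$ or on $m-1$ examples.

**Proof.** Let $x$ be uniform on $d$ orthogonal vectors of length $\tau$, where $\tau^{-2}<C$, and let $y$ be an independent fair sign. Every classifier errs with probability $1/2$.

Suppose first that $x_1,\dots,x_m$ are distinct. Then $Z^\top Z=\tau^2I$, so

$$
z_j^\top\bar z=\bar z^\top\bar z=\tau^2/m,\qquad u_j^\top\bar z=0,\qquad u_j^\top u_k=\tau^2(\delta_{jk}-1/m).
$$

With $s=4\lambda_1\tau^2/m$, it follows that $Q\bar z=\bar z$ and $Qu_j=(1+s)u_j$. Since $z_j=\bar z+u_j$,

$$
h=\frac{\tau^2}{m}+\frac{\tau^2(1-1/m)}{1+s}=\tau^2\,\frac{m+s}{m(1+s)}.
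$$

Let $a=\max\{0,\tau^{-2}-\lambda_2/m\}$, which is less than $C$. The dual vector $ae$ has predictor $(\lambda_2+ma)\bar z$, whose margins all equal $(\lambda_2/m+a)\tau^2$. Thus $\nabla f(ae)$ is zero if $a>0$ and nonnegative if $a=0$. As $H$ is positive definite, $ae$ is the unique minimizer of (2). Hence

$$
\frac Bm=ha\le\frac{m+s}{m(1+s)}.
$$

If $\lambda_2>0$, then $a=0$ for large $\tau$. If $\lambda_1>0$, the right side tends to $1/m$ as $\tau\to\infty$. In either case, we can fix $\tau$, independently of $d$, so that $B/m\le1/m+\varepsilon/2$ on all samples with distinct instances.

A repeated instance occurs with probability at most $m^2/(2d)$. On every sample, $Q\succeq I$ gives $h\le\tau^2$, and so $B/m\le\max\{1,\tau^2C\}$. For large $d$, samples with a repetition therefore contribute at most $\varepsilon/2$ to $E[B]/m$. $\square$

Restricting the features to $[0,1]$ does not restore (1). One may take $\tau^2$ to be an integer and use the indicator vectors of $d$ disjoint blocks of $\tau^2$ coordinates.

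### 4.2 Size of the Correction

Consider again a sample of distinct instances from this construction, with $a>0$. All training margins are equal, so $\sigma=0$. Each $w^{-i}$ lies in the span of the other examples, so $z_i^\top w^{-i}=0$ and $\mathcal L^-=m$. The formulas above give

$$
\frac{\mathcal L^--B}{m}=1-ha=\frac hm\Big(\lambda_2+4\lambda_1\frac{m-1}{m+s}\Big).
$$

For fixed $\tau$ and $m\to\infty$, the ratio of this quantity to the extra term in (8) tends to $1$. Thus the coefficients $1$ of $\lambda_2$ and $4$ of $\lambda_1$ in (8) cannot be lowered. We make no such claim for the coefficient $12$.

## 5. Related Work

Zhang and Zhou [10] bound $f(\alpha^i)-f(\alpha)$ from above and below. Their proof builds two auxiliary dual vectors, expands the objective at both, performs a line search, and treats three ranges of $\alpha_i$. It also needs the line-search step to stay within $[0,C]$, which is not checked there. Their later paper [11, Lemma 2] keeps this two-sided comparison. Raginsky and Recht [7] use the same kind of comparison for hard-margin SVM and trace it to Vapnik and Chervonenkis [9]. The proof of Theorem 1 needs no objective values, auxiliary dual vectors, line search or feasibility check, and it does not treat $\alpha_i=0$ separately.

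For SVM without a bias term, the consequences of (7) are known. The estimate $z_i^\top\Delta\le\alpha_iH_{ii}$ underlies the bound of Jaakkola and Haussler [3], whose argument is also short and compares dual objective values. The stability estimate $\|\Delta\|\le\alpha_i\|x_i\|$ appears in the work of Tong Zhang [12], which is the closest in spirit to ours. Bousquet and Elisseeff [1] also derive stability from convexity. Joachims [4] and Vapnik and Chapelle [8] give related bounds for SVM with a bias term.

The device behind (6) and (7) is to subtract two optimality conditions and pair the result with the difference of the solutions. It is the classical monotonicity argument for the nonexpansiveness of proximal maps [6], and we do not claim it as new. Because it never compares objective values, it still applies when deleting an example changes the objective, as in Theorem 2. We are not aware of an earlier statement of Theorem 2 or Theorem 3.

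## 6. Conclusions

The leave-one-out inequality behind the LDM error bound follows from the sign conditions (4) and one use of Cauchy–Schwarz. Its interpretation as a test error bound is valid for SVM, but fails once the margin mean or variance has positive weight. Accounting for the omitted example's effect on these statistics restores a guarantee at the cost of one explicit term. Whether the dependence of that term on $\sigma$ can be removed is left open.
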